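# Dynamic Pricing with Finitely Many Noisy Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posted price auctions in which each buyer belongs to one of $K$ hidden types and values the good at the type's mean plus Gaussian noise. The number of types and their frequencies, means and variances are unknown and unrestricted. Without noise, the minimax regret over $T\ge K^3$ rounds is known to be $\sqrt{KT}$ up to logarithmic factors. We show that with noise it is of order
$$\min\big\{e^{\Theta(\sqrt K)}\sqrt T,\ T^{2/3}\big\}.$$

1. We prove a lower bound that grows faster than any polynomial in $K$. In particular, $O(\log^2T)$ Gaussian types are as hard as an arbitrary demand curve.
2. We give a linear-time algorithm with regret $e^{O(\sqrt K)}\sqrt T$ that knows only $T$. The bound has no logarithmic factors and needs no separation between types. It rests on a one-sided Markov inequality for Gaussian mixtures with arbitrary variances.
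3. For logistic noise, the same algorithm has regret $\widetilde O(\sqrt T)$ for every fixed $K$. For uniform noise, three types already force regret $\Omega(T^{3/5})$.

## 1 Introduction

In dynamic pricing, a seller quotes a price in $[0,1]$ to each of $T$ buyers and learns only whether the buyer accepts. The regret is the revenue lost relative to the best fixed price. When valuations are drawn independently from an arbitrary distribution, the minimax regret is of order $T^{2/3}$ [11]. Faster rates require structure in the demand curve.

A common form of structure is a small number of customer segments. Cesa-Bianchi, Cesari and Perchet [5] modeled this by assuming that valuations take $K$ unknown values. They proved a lower bound of order $\sqrt{KT}$, and an upper bound that also depends on the spacing of the values. Bacchiocchi et al. [3] and Lykouris et al. [12] removed this dependence and obtained regret $\widetilde O(\sqrt{KT})$. Thus $K$ unknown types cost about as much as $K$ known bandit arms.

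These results require all buyers of a type to have exactly the same valuation. The latent-class models used in marketing [10, 19] instead give each segment its own mean and its own dispersion. This paper asks what $K$ segments cost in such a model. We take the valuation of a buyer of type $k$ to be $v_k+\sigma_kZ$, with $Z$ standard normal and $\sigma_k\ge0$ arbitrary. The demand curve may then have jumps, smooth parts, and features at many scales. To our knowledge, no bound better than $T^{2/3}$ was known to hold uniformly over this class, even for $K=2$.

We prove that the minimax regret $\mathcal R(K,T)$ satisfies
$$c\min\big\{e^{c\sqrt K}\sqrt T,\,T^{2/3}\big\}\ \le\ \mathcal R(K,T)\ \le\ C\min\big\{e^{C\sqrt K}\sqrt T,\,T^{2/3}\big\}\tag{1}$$
for all $K\ge2$, where $c,C>0$ are absolute constants. So the regret is $\Theta(\sqrt T)$ for every fixed $K$, but the analogy with $K$-armed bandits fails. The regret is $T^{1/2+o(1)}$ if and only if $K=o(\log^2T)$. It reaches $T^{2/3}$ with $O(\log^2T)$ types, whereas about $T^{1/3}$ noiseless types are needed. It was suggested in [5] that the jumps of the demand curve are what makes pricing for finitely many types hard. Our larger lower bound holds even for real-analytic demand curves.

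The exponent $\sqrt K$ has a simple explanation. To hide a revenue peak at one of $N$ locations, one must cut a narrow hole in a smooth density. With Gaussians this can be done using about $\log N$ scales and $\log N$ types per scale. Our main technical result shows that no arrangement of types does substantially better. If the revenue is nearly constant on a grid of $e^{O(\sqrt K)}$ points in an interval, then it cannot rise steeply anywhere in that interval. A seller can therefore refine grids around good prices without ever estimating the mixture.

The upper bound does not follow from counting parameters: it fails for three types with uniform noise. We also show that the superpolynomial cost comes from unequal variances. With a common unknown variance, the regret is $\mathrm{poly}(K,\log T)\sqrt T$.

## 2 Further related works

Regret of order $\sqrt T$, up to logarithmic factors, is known for revenue curves with a unique nondegenerate maximum [11], for well-identified parametric families [4], and for regular distributions [18]. It is also known for discontinuous parametric demand whose jumps are large and well separated [6]. Bounds for smooth multimodal revenue [20] depend on smoothness constants, which are unbounded in our model. Paes Leme et al. [17] showed that a mixture of two regular distributions is as hard to learn from pricing queries as a general distribution.

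Misra et al. [14] allow dispersion within segments, but their seller observes each buyer's segment. Naderivarandi and Branke [15] apply Thompson sampling to a logistic smoothing of the model of [5], and their guarantee also assumes observed segments.

Our proofs borrow several ideas. Root-exponential rates arising from geometrically clustered scales go back to Newman [16]; see [21] for recent work on approximation by Gaussians. Shortening a mixture by Carathéodory's theorem is standard [8, 13]. Counting sign changes along the heat flow goes back to Sturm and was used for Gaussian mixtures in [9]. Bernstein-type inequalities for Gaussians of a common width appear in [7]. Our algorithm shrinks intervals in epochs as in [3, 18], and tunes its confidence levels as in [1, 2].

## 3 Preliminaries and definitions

An instance with $K$ types consists of triples $(v_k,\sigma_k,p_k)$, where $v_k\in\mathbb R$, $\sigma_k\ge0$, and $(p_1,\dots,p_K)$ is a probability vector. The seller knows only the horizon $T\ge8$. In each round $t$:

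1. the seller posts a price $X_t\in[0,1]$;
2. a hidden type $k$ is drawn with probability $p_k$, and the valuation is $V_t=v_k+\sigma_kZ_t$;
3. the seller observes $\mathbb I\{V_t\ge X_t\}$ and earns $X_t\,\mathbb I\{V_t\ge X_t\}$.

All draws are independent. The noise $Z_t$ is standard normal unless stated otherwise.

The demand curve is $D(x)=\mathbb P(V_1\ge x)$ and the revenue curve is $r(x)=xD(x)$. Being upper semicontinuous, $r$ attains its maximum $r^\star$ over $[0,1]$ at some $x^\star$. The *gap* of a price is $\Delta(x)=r^\star-r(x)$, and the regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta(X_t).$$
We let $\mathcal R(K,T)$ be the infimum over randomized sellers of the supremum of $R_T$ over instances with $K$ types. We write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density.

## 4 Lower bounds

In this section we prove the first inequality in (1).

**Theorem 1.** *There is an absolute constant $c>0$ such that $\mathcal R(K,T)\ge c\min\{e^{c\sqrt K}\sqrt T,T^{2/3}\}$ for all $K\ge2$.*

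Following [11], we perturb an equal-revenue curve in one of $N$ cells. The new point is that $O(\log^2N)$ types reproduce these curves to sufficient accuracy. This follows from the next lemma, proved in Appendix A.

**Lemma 1.** *Let $\frac12\le u<z\le1$ and $0<\zeta\le\frac12$, and let $\nu$ be the measure with density $x^{-2}$ on $[u,z]$. There is a positive combination $\mu$ of $O(\log^2(1/\zeta))$ Gaussians, with the same total mass as $\nu$, such that*
$$\big|\mu[x,\infty)-\nu[x,\infty)\big|\le\zeta(z-u)\qquad\text{for all }x\in\mathbb R.$$

We also use a standard change of measure. Here $\mathrm{KL}$ is the divergence between Bernoulli laws.

**Lemma 2.** *Let $N\ge16$ and $\varepsilon=\frac1{16}\sqrt{N/T}$. Let $C_1,\dots,C_N$ be disjoint intervals and $D_0,\dots,D_N$ demand curves. Suppose that for each $i\ge1$, every price outside $C_i$ has gap at least $\varepsilon/8$ under $D_i$, and*
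$$\mathrm{KL}\big(D_0(x)\,\|\,D_i(x)\big)\le28\varepsilon^2\,\mathbb I\{x\in C_i\}+\varepsilon^2/N\qquad\text{for all }x\in[0,1].$$
*Then every seller has regret at least $\sqrt{NT}/256$ under some $D_i$ with $i\ge1$.*

*Proof.* Let $n_i$ count the prices posted in $C_i$, and choose $i$ with $\mathbb E_0n_i\le T/N$. By the chain rule, the divergence between the laws of the history under $D_0$ and $D_i$ is at most $29T\varepsilon^2/N<1/8$. Pinsker's inequality gives $\mathbb E_in_i\le T/16+T/4<T/2$. Hence the regret under $D_i$ is at least $\varepsilon T/16$. ∎

*Proof of Theorem 1.* Fix an integer $16\le N\le T^{1/3}$ and take $\varepsilon$ as in Lemma 2, so that $N\varepsilon\le1/16$. Put $z_i=1-(N-i)\varepsilon$ and $C_i=(z_{i-1},z_i]$. On $[0,1]$ define
$$D_0(x)=\frac1{4\max\{x,z_0\}},\qquad \overline D_i(x)=\begin{cases}1/(4z_{i-1})&x\in C_i,\\ D_0(x)&x\notin C_i.\end{cases}$$
Then $0\le\overline D_i-D_0\le\varepsilon$. Under $\overline D_i$, the price $z_i$ earns at least $(1+\varepsilon)/4$, while prices outside $C_i$ earn at most $1/4$.

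The curve $\overline D_i$ is generated by atoms at $-1$, $z_i$ and $1$, together with the density $1/(4x^2)$ on $[z_0,z_{i-1}]$ and $[z_i,1]$. Apply Lemma 1 with $\zeta=N^{-2}$ to each of these two intervals that has positive length. This gives a demand curve $D_i$ with at most $C_0\ln^2N$ types, for an absolute constant $C_0$, such that $|D_i-\overline D_i|\le\varepsilon/N$.

Under $D_i$, prices outside $C_i$ have gap at least $\varepsilon/4-2\varepsilon/N\ge\varepsilon/8$. Also $D_i\in[1/5,3/5]$ on $[0,1]$. The inequality $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ therefore bounds the divergence by $7(D_0-D_i)^2$, and Lemma 2 applies.

Now take $N=\lfloor\min\{e^{\sqrt{K/C_0}},T^{1/3}\}\rfloor$. If this is smaller than $16$, the theorem follows from the $\Omega(\sqrt T)$ bound for two noiseless valuations [5, Appendix E]. ∎

**Remark.** Replacing each noiseless type $(v_k,0)$ by $(v_k+\sqrt s,s)$ gives demand curves that converge pointwise to $D$ as $s\downarrow0$. By bounded convergence, the expected revenue of any fixed seller converges too. Hence Theorem 1 holds even when all variances must be positive.

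## 5 Distribution-free bounds

In this section we prove the second inequality in (1). The bound $O(T^{2/3})$ follows by running a minimax bandit algorithm [1] on $\lceil T^{1/3}\rceil$ equally spaced prices. It remains to prove the following.

**Theorem 2.** *If Algorithm 1 below is run on an instance with an unknown number $K$ of types, then $R_T=O\big(e^{54\sqrt K}\sqrt T\big)$.*

The algorithm uses only two properties of the demand curve. Let
$$G_\theta(x)=D(x)-\theta/x$$
be the deviation of the demand from the curve of constant revenue $\theta$.

**Definition.** Let $A\ge1$. A demand curve is *$A$-tame* at horizon $T$ if the following hold for all $\theta\in[0,1]$ and $\eta\ge T^{-1/2}$.

- **(a)** Let $T^{-1/2}\le\alpha<\beta\le\min\{1,3\alpha\}$. Suppose that $|G_\theta|\le\eta$ on a finite set $\mathcal X$ that meets every closed subinterval of $[\alpha,\beta]$ of length $(\beta-\alpha)/A$. Then
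$$G_\theta(y)-G_\theta(x)\le A\eta\,\frac{y-x}{\beta-\alpha}\qquad\text{for all }\alpha\le x\le y\le\beta.$$
- **(b)** If $0<x_1<y_1<\dots<x_q<y_q\le1$, with $r(x_i)<\theta$ and $r(y_i)\ge\theta+\eta$ for all $i$, then $q\le A$.

Property (a) has to be one-sided, since the demand can jump down. The next theorem, proved in Appendix B, is the key to the upper bound.

**Theorem 3.** *Every instance with $K$ types is $A$-tame at every horizon, with $A=4e^{\pi\sqrt{8(K+2)}}$.*

We now describe the algorithm. The *log-length* of $I=[\alpha,\beta]$ is $|I|=\ln(\beta/\alpha)$, and we put $\|I\|=\min\{1,|I|\}$. The *$N$-grid* of $I$ includes both endpoints and divides $I$ into $N\lceil|I|\rceil$ parts of equal log-length $h$. Note that $h\le\|I\|/N$. The prices in this grid sum to at most $3N$. This is clear if $|I|\le1$. Otherwise $h\ge1/(2N)$, and the sum is at most $1/(1-e^{-h})\le1+1/h$.

As in [5], a *macrostep* is a block of rounds with a single price. The macrostep $\mathrm{Post}(x,\theta,B,n)$ posts $x$ for up to $n$ rounds. It is *aborted* as soon as the revenue $S_s$ from its first $s$ rounds satisfies $S_s<s\theta-B$. We call $\theta$ its threshold and $B$ its budget.

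> **Algorithm 1** (halted after $T$ rounds)
>
> **Initialization:** $J=\lfloor\log_2\sqrt T\rfloor$, $\mathcal I_1=\{[T^{-1/2},1]\}$, $\theta_1=-4$. Write $\varepsilon_j=2^{-j}$, $d_j=J-j+1$ and $N_j=\lceil2^{(J-j)/3}\rceil$.
>
> **Search phase.** For each epoch $j=1,\dots,J$:
>
> 1. For each $x$ in the union of the $N_j$-grids of the intervals in $\mathcal I_j$, run $\mathrm{Post}(x,\theta_j,n\varepsilon_j,n)$ with $n=\lceil xd_j/\varepsilon_j^2\rceil$. Let $\widehat r(x)$ be the average revenue, or $-\infty$ if the macrostep was aborted.
> 2. Let $b_j$ maximize $\widehat r$. Set $M_j=\widehat r(b_j)$ and $\theta_{j+1}=\max\{\theta_j,M_j-5\varepsilon_j\}$.
> 3. Call $x$ *high* if $\widehat r(x)\ge M_j-3\varepsilon_j$, and *low* if $\widehat r(x)<M_j-9\varepsilon_j$.
> 4. In each grid, take every maximal run of consecutive non-low points that contains a high point. Extend it by one grid point on each side, where possible. Its convex hull is a *new interval*.
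> 5. Let $\mathcal I_{j+1}$ be the set of new intervals, keeping only $N_{j+1}$ of them if there are more.
>
> **Exploitation phase.** For $j=J,J-1,\dots,1$, run $\mathrm{Post}(b_j,\theta_j,d_j/\varepsilon_j,\infty)$.

The intervals of each epoch have disjoint interiors. The last exploitation macrostep cannot be aborted, because $\theta_1<0$.

The numbers $N_j$ decrease geometrically, so the search becomes unreliable at some epoch that depends on the unknown $K$. The seller does not need to identify this epoch. Thresholds never decrease, so the abort rule limits the cost of all later mistakes.

**Theorem 4.** *If the demand curve is $A$-tame at horizon $T$, then Algorithm 1 has regret $O(A^6\sqrt T)$.*

Theorem 2 follows from Theorems 3 and 4, since $6\pi\sqrt8<54$.

*Proof.* We may assume $r^\star\ge3T^{-1/2}$, as otherwise $R_T\le3\sqrt T$. In particular $x^\star\ge3T^{-1/2}$. For the analysis, let the algorithm continue past round $T$.

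**Good events.** Let $\mathcal G_j$ be the event that both of the following hold:

- $|S_s-sr(x)|\le n\varepsilon_j$ throughout every search macrostep of epoch $j$;
- $S_s\ge s(r(b_j)-\varepsilon_j)-d_j/\varepsilon_j$ throughout exploitation macrostep $j$, if it is executed.

By Hoeffding's maximal inequality, a search macrostep at price $x$ violates its condition with probability at most $2e^{-2d_j/x}\le2xe^{-2d_j}$. The prices of epoch $j$ sum to at most $3N_j^2$. In the exploitation macrostep, $\exp\big(8\varepsilon_j(s(r(b_j)-\varepsilon_j)-S_s)\big)$ is a supermartingale, so a violation has probability at most $e^{-8d_j}$. Therefore
$$\mathbb P(\mathcal G_j^c)\le7N_j^2e^{-2d_j}\le28\cdot4^{-d_j}.\tag{2}$$

**Filled intervals.** Call $I\subseteq[T^{-1/2},1]$ *$\eta$-filled* if some finite set of prices of gap at most $\eta$ meets every closed subinterval of $I$ of log-length $\|I\|/(3A)$. Suppose that $I\ni x^\star$ is $\eta$-filled, with $\eta\ge T^{-1/2}$. We claim that
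$$\Delta(x)\le9A\eta\,\frac{\ln(x^\star/x)}{\|I\|}\qquad\text{for }x\in I\text{ with }0\le\ln(x^\star/x)\le\|I\|.\tag{3}$$

Choose $[\alpha,\beta]\subseteq I$ of log-length $\|I\|$ containing $x$ and $x^\star$. Then $\beta\le3\alpha$ and $\beta-\alpha\ge\alpha\|I\|$. So a subinterval of length $(\beta-\alpha)/A$ has log-length at least $\|I\|/(3A)$. Since $G_{r^\star}(x)=-\Delta(x)/x$, property (a) with accuracy $\eta/\alpha$ gives
$$\frac{\Delta(x)}x\le\frac{A\eta}\alpha\cdot\frac{x^\star-x}{\alpha\|I\|}.$$
Now (3) follows from $x\le3\alpha$ and $x^\star-x\le3\alpha\ln(x^\star/x)$.

**Invariants.** Let $J_0$ be the last epoch with $N_j\ge648A^2$, or $0$ if there is none. We show that if $j\le J_0$ and $\mathcal G_1,\dots,\mathcal G_{j-1}$ hold, then:

- (i) $7\varepsilon_j\le r^\star-\theta_j\le14\varepsilon_j$;
- (ii) every left endpoint in $\mathcal I_j$ equals $T^{-1/2}$ or has gap greater than $7\varepsilon_j$;
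- (iii) some $I\in\mathcal I_j$ contains $x^\star$ and is $24\varepsilon_j$-filled.

These hold for $j=1$. Assume that they hold for $j$ and that $\mathcal G_j$ occurs. Take $I$ from (iii), and set
$$\kappa=\frac{\|I\|}{216A},\qquad W=[x^\star e^{-\kappa},x^\star].$$
By (3), all prices in $W\cap I$ have gap at most $\varepsilon_j$. By (ii) and $x^\star\ge3T^{-1/2}$, the left endpoint of $I$ is not in $W$. Hence $W\subseteq I$. The grid of $I$ has spacing $h\le\kappa/(3A)$, so it meets $W$.

On $\mathcal G_j$, an aborted price has $r(x)<\theta_j$ and hence gap greater than $7\varepsilon_j$. Every other grid price has $|\widehat r(x)-r(x)|\le\varepsilon_j$. Thus
$$r^\star-2\varepsilon_j\le M_j\le r^\star+\varepsilon_j,\qquad\Delta(b_j)\le3\varepsilon_j.\tag{4}$$
It follows that:

- all grid points in $W$ are high;
- high points have gap at most $6\varepsilon_j$;
- low points have gap greater than $7\varepsilon_j$;
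- non-low points have gap at most $12\varepsilon_j$.

Suppose now that $j+1\le J_0$. By (4), $r^\star-\theta_{j+1}\in[4\varepsilon_j,7\varepsilon_j]$, which gives (i). Each new left endpoint is low or is an old left endpoint, which gives (ii).

Every new interval, except possibly the leftmost, starts at a price with revenue below $r^\star-7\varepsilon_j$. It also contains a price with revenue at least $r^\star-6\varepsilon_j$. By property (b), there are at most $A+1\le N_{j+1}$ new intervals, so none is discarded.

The grid points in $W$ lie in a single run, whose new interval $I'$ contains $W$. Thus $\|I'\|\ge\kappa\ge3Ah$. Every closed subinterval of $I'$ of log-length $h$ contains a point of the run, and these points have gap at most $24\varepsilon_{j+1}$. This gives (iii).

**Regret.** Let $j^\star$ be the largest $j\in\{0,\dots,J_0\}$ such that $\mathcal G_1,\dots,\mathcal G_j$ hold. If $j^\star\ge1$, then (i) and (4) give $r(b_{j^\star})-\varepsilon_{j^\star}\ge\theta_{j^\star}$. So exploitation macrostep $j^\star$ is never aborted.

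All thresholds are at most $1$. By the abort rule, the first $s$ rounds of a macrostep with threshold $\theta_j$ and budget $B$ therefore satisfy
$$sr^\star-S_s\le s(r^\star-\theta_j)+B+1.$$
For a search macrostep with $j\le j^\star$, invariant (i) bounds $s(r^\star-\theta_j)$ by $14n\varepsilon_j=14B$. Every other executed macrostep has $j\ge j^\star$, and so $r^\star-\theta_j\le14\varepsilon_{j^\star}$. This also holds when $j^\star=0$. Summing over macrosteps,
$$R_T\le15\,\mathbb E\sum(B+1)+14\,T\,\mathbb E\varepsilon_{j^\star}.$$

Epoch $j$ has $O(N_j^2\ln T)$ prices, whose sum is at most $3N_j^2$. Also $1/\varepsilon_j\le2^{1-d_j}\sqrt T$. Hence
$$\sum(B+1)=O\Big(\sum_{d=1}^J2^{2d/3}\big(d\,2^{-d}\sqrt T+\ln T\big)\Big)=O(\sqrt T).$$
Finally, $T\varepsilon_j\le2^{d_j}\sqrt T$, and $N_{J_0+1}<648A^2$ implies $2^{J-J_0}=O(A^6)$. By (2),
$$T\,\mathbb E\varepsilon_{j^\star}\le T\varepsilon_{J_0}+\sum_{j=1}^J2T\varepsilon_j\,\mathbb P(\mathcal G_j^c)=O(A^6\sqrt T).\qquad∎$$

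## 6 Other noise distributions

Algorithm 1 does not use the law of the noise, so it can be run in other latent-class models. Call a noise distribution *analytic* if it has exponentially decaying tails and its distribution function extends to a bounded analytic function on a strip around $\mathbb R$. Gaussian and logistic noise both qualify. The following result is proved in Appendix C.

**Theorem 5.** *Suppose the noise is analytic and there are $s$ distinct positive values among $\sigma_1,\dots,\sigma_K$. Then Algorithm 1 has regret at most $(CK\ln T)^{C(s+1)}\sqrt T$, where $C$ depends only on the noise distribution.*

Thus the latent-class logit model has regret $\widetilde O(\sqrt T)$ for every fixed $K$, uniformly over its parameters. With a common noise level, the dependence on $K$ is polynomial. Some assumption on the noise is necessary.

**Theorem 6.** *If the noise is uniform on $[-1,1]$, then the minimax regret for three types is $\Omega(T^{3/5})$.*

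*Proof.* Let $N=\lfloor T^{1/5}\rfloor\ge16$ and take $\varepsilon$ as in Lemma 2, so that $N^2\varepsilon\le1/16$. Put $z_i=\frac12+i\varepsilon$, $C_i=(z_{i-1},z_i]$ and $D_0(x)=1-x$. Let $D_i$ equal $1-z_{i-1}$ on $C_i$ and $D_0$ elsewhere. This curve is generated by two uniform types and an atom at $z_i$.

Under $D_i$, the price $z_i$ earns at least $\frac14-(N\varepsilon)^2+\frac\varepsilon2\ge\frac14+\frac\varepsilon8$. Prices outside $C_i$ earn at most $\frac14$. The divergence is at most $7\varepsilon^2$ on $C_i$ and zero elsewhere, so Lemma 2 applies. ∎

## 7 Conclusions

With Gaussian dispersion inside each type, $\sqrt T$ regret remains achievable, but the cost of $K$ types rises from $\sqrt K$ to $e^{\Theta(\sqrt K)}$. Our two bounds have different constants in the exponent, and we have not tried to optimize them.

Several questions remain. What is the exact constant? Does the rate $e^{\Theta(\sqrt K)}$ also hold for logistic noise, where the heat flow argument is unavailable? Can the rate $\widetilde O(\sqrt{KT})$ be recovered when all types share one variance?

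## Appendix A. Approximating the equal-revenue density

*Proof of Lemma 1.* Let $L\ge2$, $a=2\sqrt L$ and $\ell=z-u$. Let $d(y)$ be the distance from $y$ to $\{u,z\}$. Call a quantity *negligible* if it is $O(Le^{-L}\ell)$. It suffices to achieve negligible error with $O(L^2)$ Gaussians, and then take $L$ to be a large multiple of $\ln(1/\zeta)$.

**Step 1: an interval as a continuous mixture.** Let $(B_t)$ be a Brownian motion with $B_0$ uniform on $[u-\ell,z+\ell]$, and let $t_1=\ell^2/a^2$. Let $\tau$ be the first time at which $d(B_\tau)=a\sqrt{t_1-\tau}$. We have $d(B_0)\le a\sqrt{t_1}$, and $d(B_{t_1})>0$ almost surely. By continuity, $\tau<t_1$ almost surely.

Put $Y=B_\tau$. By the strong Markov property,
$$B_{t_1}=Y+\frac{d(Y)}aZ,$$
where $Z$ is standard normal and independent of $Y$. The events $\{Y\in(u,z)\}$ and $\{B_{t_1}\in(u,z)\}$ agree unless $|Z|\ge a$, which has probability at most $2e^{-2L}$. On $[u,z]$, the density of $B_{t_1}$ lies between $(1-2e^{-2L})/(3\ell)$ and $1/(3\ell)$. Hence
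$$w(x)=3\ell\ \mathbb E\big[\mathbb I\{u<Y<z\}\,\varphi_{d(Y)/a}(x-Y)\big]$$
is within $O(\ell e^{-2L})$ of the indicator of $[u,z]$ in $L^1(\mathbb R)$.

**Step 2: reweighting.** Multiply $w$ by $\int_0^{4L}e^{-tx^2}dt$. This factor is at most $4L$ everywhere, and is within $4e^{-L}$ of $x^{-2}$ on $[\frac12,1]$. The product is therefore at negligible $L^1$ distance from the density of $\nu$.

The product is still a positive Gaussian mixture. Indeed, $\varphi_\sigma(x-y)e^{-tx^2}$ is proportional to a Gaussian density with mean $y/(1+\chi)$ and variance $\sigma^2/(1+\chi)$, where $\chi=2t\sigma^2$. Here $\sigma=d(y)/a$ and $d(y)\le1/4$, so $\chi\le2d(y)^2\le d(y)/2$. Consequently, every component of the product has a mean $y\in(u,z)$ and a standard deviation $\sigma$ with
$$a/2\le d(y)/\sigma\le3a.$$

**Step 3: finitely many components.** A component with $d(y)\le\ell e^{-L}$ puts at least half its mass within $2\ell e^{-L}$ of $\{u,z\}$. The mixture has negligible mass there. These components therefore have negligible total weight, and we discard them.

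Split the others into $O(L)$ groups, according to the nearest endpoint $x_0\in\{u,z\}$ and the dyadic range $(d_0/2,d_0]$ containing $d(y)$. Fix a group and consider the tail functions $x\mapsto\mathbb P(y+\sigma Z\ge x)$ of its components.

For $|x-x_0|\ge3d_0$, all these functions are within $e^{-L}$ of $\mathbb I\{x<x_0\}$. They are also entire, and are bounded by $e^{O(L)}$ on the complex disk $|x-x_0|\le6d_0$. By Cauchy's estimates, on $|x-x_0|\le3d_0$ each is within $e^{-L}$ of its Taylor polynomial at $x_0$ of degree $n=O(L)$.

By Carathéodory's theorem, a positive combination of $n+2$ components of the group has the same total weight and the same Taylor polynomial as the whole group. This replacement changes the tail function by at most $2e^{-L}$ times the weight of the group. The total weight is $O(\ell)$, so the total error is negligible. Rescaling to match the mass of $\nu$ adds another negligible error. ∎

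## Appendix B. A one-sided Markov inequality

We compare $G_\theta$ with a function that oscillates about $\sqrt K$ times on each of about $\sqrt K$ scales. The usual count of sign changes does not apply directly, because the comparison function has infinitely many sign changes of its own. The next lemma shows that a single point where the density is low acts as a barrier to them.

**Lemma 3.** *Let $\rho(x)=\sum_{k=1}^Kp_k\varphi_{\sigma_k}(x-v_k)$, with $p_k\ge0$ and $\sigma_k>0$. Let $\underline f\le f$ be functions on $\mathbb R$ such that, for some $\lambda_0\in[-\infty,\infty)$,*
$$\underline f\le0\ \text{ on }(-\infty,\lambda_0),\qquad f\ge0\ \text{ on }(\lambda_0,\infty).$$
*Suppose that $F(x)=\int f(\lambda)e^{\lambda x}d\lambda$ and $\underline F(x)=\int\underline f(\lambda)e^{\lambda x}d\lambda$ converge absolutely on an open interval $U$. Then $U$ contains no points*
$$x_0<y_1<x_1<\dots<x_K<y_{K+1}$$
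*such that $\underline F(x_0)>\rho(x_0)$, $F>\rho$ at $x_1,\dots,x_K$, and $F<\rho$ at $y_1,\dots,y_{K+1}$.*

*Proof.* Suppose such points exist. The inequalities are strict, so we may truncate $f$ and $\underline f$ to a large compact interval and take $\lambda_0$ finite.

We discretize the heat flow. For $h>0$, let level $n\ge0$ be the lattice $h(2\mathbb Z+n)$, and let $(W_n)$ be a simple random walk from $0$ with steps $\pm h$. Put $n_k=\lceil\sigma_k^2/h^2\rceil$, and let $w_k$ be a point of level $n_k$ nearest to $v_k$. Call $(n_k,w_k)$ a *sink*. For $z$ in level $n$, define
$$u_n(z)=\int\frac{f(\lambda)e^{\lambda z}}{(\cosh\lambda h)^n}\,d\lambda-\sum_{k:\,n_k\ge n}\frac{p_k}{2h}\,\mathbb P\big(z+W_{n_k-n}=w_k\big).$$
Define $\underline u_n\le u_n$ in the same way from $\underline f$. Both functions satisfy
$$u_n(z)\le\tfrac12\big(u_{n+1}(z-h)+u_{n+1}(z+h)\big),\quad\text{with equality except at sinks.}\tag{5}$$
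By the local central limit theorem, $u_0\to F-\rho$ and $\underline u_0\to\underline F-\rho$ locally uniformly as $h\to0$. For small $h$, we may therefore round the given points to level $0$ while preserving their order and all the signs.

A *path* moves from level $n$ to level $n+1$ by a step $\pm h$. By (5):

- from $x_0$ there is an infinite path on which $\underline u>0$, and hence $u>0$;
- from each of $x_1,\dots,x_K$ there is an infinite path on which $u>0$;
- from each $y_i$ there is a path on which $u<0$ that is infinite or ends at a sink.

By parity, two paths cannot exchange order without meeting, and paths of opposite signs cannot meet. So the $K+1$ negative paths are pairwise disjoint and stay to the right of the path from $x_0$. There are at most $K$ sinks, so one negative path is infinite.

At a level $n>\max_kn_k$ we thus find $z<z'$ with $\underline u_n(z)>0>u_n(z')$. The sign assumptions give
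$$\underline f(\lambda)\,e^{\lambda_0(z'-z)}\le f(\lambda)\,e^{\lambda(z'-z)}\qquad\text{for all }\lambda.$$
Multiply by $e^{\lambda z}(\cosh\lambda h)^{-n}$ and integrate. This gives $u_n(z')\ge e^{\lambda_0(z'-z)}\underline u_n(z)>0$, a contradiction. ∎

*Proof of Theorem 3.* Assume first that all $\sigma_k>0$. Let $\rho$ be the density of the valuations and write $G=G_\theta$. Then
$$G'(x)=\frac\theta{x^2}-\rho(x),\qquad\frac\theta{x^2}=\int_0^\infty\theta\lambda e^{-\lambda x}d\lambda.$$

**Property (b).** We have $G(x_i)<0<G(y_i)$. By the mean value theorem, $G'$ takes the signs $+,-,+,\dots,+$ in order, with $q-1$ minus signs. Lemma 3 with $F=\underline F=\theta/x^2$ and $\lambda_0=-\infty$ gives $q\le K+1\le A$.

**Property (a).** Set
$$\ell=\beta-\alpha,\qquad m=\sqrt{8(K+2)},\qquad\delta=\tfrac\ell2e^{-\pi m/4},$$
so that $A=4e^{\pi m}$. Fix $x_0\in[\alpha,\beta]$. We show that $G'(x_0)\le A\eta/\ell$.

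Let $a=x_0-\delta$ if $x_0$ is in the left half of $[\alpha,\beta]$, and $a=x_0+\delta$ otherwise. In both cases $a>0$, because $\delta<\ell/2\le\alpha$. Our comparison function is
$$\Psi(x)=\frac{\eta\ell}{|x-a|}\cos\Big(m\ln\frac{|x-a|}\delta\Big).$$
Euler's integral gives
$$\Psi(x)=\int_0^\infty\psi(\lambda)e^{-\lambda|x-a|}d\lambda,\qquad\psi(\lambda)=\eta\ell\,\operatorname{Re}\frac{(\delta\lambda)^{-\mathrm im}}{\Gamma(1-\mathrm im)}.$$
Since $|\Gamma(1-\mathrm im)|^2=\pi m/\sinh(\pi m)\ge e^{-\pi m}$, we have $|\psi|\le\gamma:=\eta\ell e^{\pi m/2}$.

For $i=1,\dots,2K+2$, consider the points $z$ on the same side of $a$ as $x_0$ that satisfy
$$\pi i\le m\ln\frac{|z-a|}\delta\le\pi i+1.$$
They form an interval of length at least $\delta/m\ge\ell/A$. Since $\pi(2K+2)+1\le\pi m^2/4$, they satisfy $\delta<|z-a|\le\ell/2$ and so lie in $[\alpha,\beta]$. Choose $z_i\in\mathcal X$ among them. As $\cos1>1/2$,
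$$(-1)^i\,\Psi(z_i)>\eta\ge|G(z_i)|.\tag{6}$$
Finally, put $\underline F(x)=\theta/x^2-\gamma/(x-a)^2$.

*Case $a<x_0$.* Here $x_0<z_1<z_2<\cdots$. On $U=(a,\infty)$ let $F=\theta/x^2-\Psi'$. Then $F$ and $\underline F$ are the transforms of functions that vanish on the positive axis and satisfy
$$f(-\lambda)=\lambda\big(\theta+\psi(\lambda)e^{\lambda a}\big),\qquad\underline f(-\lambda)=\lambda\big(\theta-\gamma e^{\lambda a}\big)\qquad(\lambda>0).$$
We have $\underline f\le f$. Because $a>0$, the function $\underline f$ is nonpositive to the left of some $\lambda_0\le0$ and nonnegative to its right. So the hypotheses of Lemma 3 hold.

By (6) and the mean value theorem, $(G-\Psi)'=F-\rho$ takes the signs $-,+,\dots,-$ at $2K+1$ successive points to the right of $x_0$. Lemma 3 forces $\underline F(x_0)\le\rho(x_0)$.

*Case $a>x_0$.* Here $x_0>z_1>z_2>\cdots$. On $(0,a)$ let $F=\theta/x^2+\Psi'$. By (6), $(G+\Psi)'=F-\rho$ takes the signs $-,+,\dots,-$ at $2K+1$ successive points to the left of $x_0$. After the reflection $x\mapsto-x$, the functions $F$ and $\underline F$ are the transforms of
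$$f(\lambda)=\underline f(\lambda)=\theta\lambda,\qquad f(-\lambda)=\lambda\psi(\lambda)e^{-\lambda a},\qquad\underline f(-\lambda)=-\lambda\gamma e^{-\lambda a}\qquad(\lambda>0).$$
Lemma 3 with $\lambda_0=0$ again gives $\underline F(x_0)\le\rho(x_0)$.

In both cases,
$$G'(x_0)\le\gamma/\delta^2=4e^{\pi m}\eta/\ell,$$
and integration proves (a).

If some $\sigma_k=0$, use the pointwise approximation from the remark in Section 4. Property (a) passes to the limit because $\mathcal X$ is finite, so its hypothesis holds with accuracy $\eta+o(1)$. The proof of (b) uses only finitely many strict inequalities, which persist under the approximation. ∎

## Appendix C. Analytic noise

*Proof of Theorem 5.* Let $n=\lceil C'\ln T\rceil$, where $C'$ is large and depends only on the noise, and let $\Lambda=16Kn^3$. By Theorem 4, it suffices to prove tameness with $A=500Kn^2\Lambda^s$.

Let $D_k$ be the demand curve of type $k$, and call $[v_k-n\sigma_k,v_k+n\sigma_k]$ its *window*. Outside its window, $D_k$ is within $1/T$ of $\mathbb I\{x<v_k\}$. We also use Bernstein's theorem: a function that is bounded and analytic in a fixed neighborhood of $[-1,1]$ has degree-$n$ polynomial approximations with error exponentially small in $n$. Hence, on any interval of length $w\le\sigma_k$, both $D_k$ and $wD_k'$ are within $1/T$ of polynomials of degree $n$. The same holds for $w\theta/x^2$ on an interval of length $w$ inside $[\alpha,3\alpha]$, when $\alpha\ge T^{-1/2}$.

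**Property (b).** Cut $[0,1]$ at the points $v_k+i\sigma_k$ with $i\in\mathbb Z$, $|i|\le n$. On each open piece, $r$ is within $1/T<\eta/2$ of a polynomial of degree $n+1$. Each interval $[x_i,y_i]$ therefore contains an endpoint of a piece, or a point where one of these polynomials crosses $\theta+\eta/2$. There are at most $3Kn$ cuts, so $q\le A$.

**Property (a).** Among the $s+1$ lengths $w=(\beta-\alpha)\Lambda^{-i}$, $0\le i\le s$, choose one such that no $\sigma_k$ lies in $[w/\Lambda,w)$. Write $G_\theta=H+Q$, where $Q=\sum_{\sigma_k<w/\Lambda}p_kD_k$. Since $Q$ is nonincreasing, it suffices to bound $H'$.

Let $U\subseteq[\alpha,\beta]$ be any interval of length $w$. There is a polynomial $P$ of degree $n$ with $|H'-P|\le2/(Tw)$ on $U$. Let $M=\max_U|P|$. Markov's inequality gives $|P'|\le2n^2M/w$, so $|P|\ge M/2$ on a subinterval of length $w/(4n^2)$.

The windows of the types in $Q$ have total length at most $w/(8n^2)$. Removing them from this subinterval leaves an interval of length at least $w/(16Kn^2)$, on which $Q$ varies by at most $1/T$. Its first and last thirds contain points of $\mathcal X$. Integrating $P$ between two such points gives
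$$\frac M2\cdot\frac w{48Kn^2}\le2\eta+\frac3T\le5\eta.$$
Thus $H'\le482Kn^2\eta/w\le A\eta/(\beta-\alpha)$ on $U$, and hence on all of $[\alpha,\beta]$. ∎
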